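# The Complexity of Generalized Minty Variational Inequalities in Convex Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of oracle calls needed to solve the generalized Minty inequality of a set-valued optimization problem, with kernel $\eta(x,y)=x-y$ and perturbation constant $-\beta$. The map is cone-convex on a Hilbert space, its scalarizations have $L$-Lipschitz gradients, and a scalarized solution lies within distance $R$ of the starting point. One call returns the values and gradients of all scalarizations at one point. For accuracy $\varepsilon$, with $\varepsilon/R^2\le\beta\le L$ and $LR^2/\varepsilon$ large, the optimal dimension-free number of calls is of order
$$\frac{LR^2}{\varepsilon}\sqrt{\frac L\beta}.$$
A deterministic method attains this order. The lower bound holds for randomized methods, and already for maps whose values are subsets of the plane. As a consequence, making all scalarized gradients smaller than $\gamma$ in an unconstrained problem takes order $(LR/\gamma)^2$ calls, the fourth power of the number needed for one function.

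*2020 Mathematics Subject Classification.* Primary 49J53, 90C60; Secondary 49J40, 90C29.

*Keywords.* Set-valued optimization, scalarized solution, generalized Minty inequality, normal subdifferential, oracle complexity.

## 1. Introduction

The inequality of Minty [11] describes the minimizers of a convex function by first-order information. Giannessi [7] carried this principle over to vector optimization. Later, Al-Homidan and Ansari [1] treated variational-like inequalities, and Oveisiha and Zafarani [16] treated set-valued maps. Oveisiha and Aghabagloo [15] then added a term $\alpha\|\eta(\bar x,x)\|^2$, which weakens the inequality when $\alpha<0$. They related the resulting generalized Minty inequality to scalarized solutions, that is, to points minimizing all scalarizations at once. Results of this kind replace an optimization problem by an inequality. They leave open how hard the inequality is to solve, and how much the added term helps.

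For one smooth convex function, such questions are answered by the theory of Nemirovski and Yudin [12] and Nesterov [13]. Accuracy $\varepsilon$ in value costs order $(LR^2/\varepsilon)^{1/2}$ gradient evaluations, and a gradient of norm $\gamma$ costs order $(LR/\gamma)^{1/2}$; see [14] for the latter. For several objectives, Sampaio [17] studied the complexity of Pareto stationarity, where only *one* weighted gradient has to be small. Efroni et al. [6] studied finitely many objectives with a common minimizer. The closest work is that of Kretzu, Ullrich and Efroni [9], who make the largest optimality gap of such a smooth convex family at most $\varepsilon$ in $O(1/\varepsilon)$ iterations, whatever the number of objectives. Their methods take all optimal values as input, and their lower bound concerns one particular method.

In this paper we find the complexity of the generalized Minty inequality with $\eta(x,y)=x-y$ and $\alpha=-\beta$, when no optimal values are given. We assume that the map is $K$-convex, that its scalarizations have $L$-Lipschitz gradients, and that a scalarized solution exists within distance $R$. For $\varepsilon/R^2\le\beta\le L$ and large $LR^2/\varepsilon$, the dimension-free complexity is $(LR^2/\varepsilon)(L/\beta)^{1/2}$ up to absolute constants (Theorems 3.3 and 4.6). The perturbation therefore helps by a factor $\sqrt\beta$, but throughout this range the problem remains much harder than a scalar one. The case $\beta=L$ also shows that the greedy iteration is optimal for finding approximate common fixed points of arbitrarily many firmly nonexpansive maps. This contrasts with the acceleration available for one map [10].

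The upper bound uses Nesterov's minimax scheme [13] as an inner step. The lower bound uses shifted maxima of affine functions [12], local smoothing [8], and randomly hidden directions as in [4, 18]. Its new ingredient is a family of convex functions that become steep one after another, each concealed among copies that the oracle cannot yet tell apart from it.

Section 2 contains the definitions and two auxiliary facts. The upper bound is proved in Section 3, and the lower bound and its consequences in Section 4. Section 5 gives concluding remarks.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space and $\Omega\subseteq X$ is nonempty, closed and convex. The Banach space $Y$ is ordered by a closed convex pointed cone $K$ with positive polar $K^+$, and $I:=\{y^*\in K^+:\|y^*\|=1\}$. For $F:X\rightrightarrows Y$ and $y^*\in I$, put
$$f_{y^*}(x):=\inf\{y^*(y):y\in F(x)\},\qquad M_{y^*}(x):=\{y\in F(x):y^*(y)=f_{y^*}(x)\}.$$
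The functions $f_{y^*}$ are the *scalarizations* of $F$. We assume that all sets $M_{y^*}(x)$ are nonempty.

**Definition 2.1.** (i) $F$ is *$K$-convex* if $\operatorname{epi}F=\{(x,y):y\in F(x)+K\}$ is convex.

(ii) $F$ is *$L$-smooth* if every $f_{y^*}$, $y^*\in I$, has an $L$-Lipschitz gradient on $X$.

(iii) [2] The *normal subdifferential* $\partial F(x,y)(y^*)$ consists of those $x^*$ for which $(x^*,-y^*)$ is a basic normal to $\operatorname{epi}F$ at $(x,y)$.

Let $F$ be $K$-convex and $L$-smooth, and let $y\in M_{y^*}(x)$. Then $f_{y^*}$ is convex, and basic normals are normals in the sense of convex analysis. So $x^*\in\partial F(x,y)(y^*)$ means that $\langle x^*,x'-x\rangle\le f_{y^*}(x')-f_{y^*}(x)$ for all $x'$. Hence $\partial F(x,y)(y^*)=\{\nabla f_{y^*}(x)\}$, and the notions of [15], with a tolerance added, take the following form.

**Definition 2.2.** (i) A point $\hat x\in\Omega$ is a *scalarized solution* of the problem $\min\{F(x):x\in\Omega\}$ if it minimizes every $f_{y^*}$ on $\Omega$.

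(ii) Let $\beta,\varepsilon\ge0$. A point $\bar x\in\Omega$ is an *$\varepsilon$-solution of* $(\mathrm{GMVI})_\beta$ if
$$\langle\nabla f_{y^*}(x),\bar x-x\rangle-\beta\|\bar x-x\|^2\le\varepsilon\qquad\text{for all }x\in\Omega,\ y^*\in I.\tag{1}$$

**Remark 2.3.** For $\varepsilon=0$ the two notions coincide. One implication follows from convexity. For the other, take $x=\bar x+t(z-\bar x)$ in (1), divide by $t$ and let $t\downarrow0$.

Existence of a solution has to be assumed. Indeed, $F(x)=\{((x-1)^2,(x+1)^2)\}$ on $\mathbb R$, with $K=\mathbb R^2_+$, has none. This example also shows that the existence statement [15, Theorem 4.9] needs further hypotheses. We do not use that statement.

**Definition 2.4.** A problem is *$(L,R)$-admissible* for the starting point $x_0\in\Omega$ if $F$ is $K$-convex and $L$-smooth and has a scalarized solution $\hat x$ with $\|\hat x-x_0\|\le R$.

At a point $x$, the *first-order oracle* returns $f_{y^*}(x)$ and $\nabla f_{y^*}(x)$ for all $y^*\in I$. The stronger *local oracle* returns the germ of $F$ at $x$.

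A *method* knows all data except $F$. It calls an oracle at points of $X$ chosen adaptively, possibly at random, and returns a point. Only calls are counted, so auxiliary problems built from the answers are regarded as solved exactly.

**Lemma 2.5.** (see [3]) *Let $g:X\to\mathbb R$ be convex and $\Lambda$-Lipschitz, let $\mu>0$, and let*
$$f(x)=\min_z\{g(z)+\|z-x\|^2/(2\mu)\}$$
*be its Moreau envelope. The minimizer $z(x)$ is characterized by $x-z(x)\in\mu\,\partial g(z(x))$, and $z(\cdot)$ is firmly nonexpansive. The function $f$ is convex and $\Lambda$-Lipschitz, has the same minimizers as $g$, and satisfies $g-\mu\Lambda^2/2\le f\le g$. Its gradient $\nabla f(x)=(x-z(x))/\mu$ is $1/\mu$-Lipschitz.*

Consequently, if another convex function agrees with $g$ near $z(x)$, then its envelope agrees with $f$ near $x$. This holds because $z(\cdot)$ is continuous and local minimizers of convex functions are global.

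The next construction is also known; see [5].

**Lemma 2.6.** *Let $M,N\ge2$ be integers and let $\mathcal T$ be a set with at most $M^{N+1}$ elements. For some $n\le4N^2M^2$ there are unit vectors $e_\pi\in\mathbb R^n_+$, $\pi\in\mathcal T$, with $\langle e_\pi,e_{\pi'}\rangle\le1/M$ for $\pi\ne\pi'$. For sums over at most $M$ distinct indices,*
$$\Big\|\sum c_\pi e_\pi\Big\|^2\le2\sum c_\pi^2,\qquad\sum\langle e_\pi,x\rangle^2\le2\|x\|^2.\tag{2}$$

*Proof.* Take a prime $q\in[NM,2NM]$ and assign distinct polynomials of degree at most $N$ over $\mathbb F_q$ to the elements of $\mathcal T$. Let $e_\pi\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of the corresponding polynomial. Two graphs share at most $N$ points, which gives the bound $1/M$. The Gram matrix of at most $M$ of these vectors has row sums at most $2$, hence norm at most $2$. This gives (2). □

## 3. A Method for (GMVI)

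In this section we prove the upper bound. We write $f_i$, $i\in I$, for the scalarizations of an admissible problem and fix a scalarized solution $\hat x$, which the method does not know.

Let $c\in\Omega$. Call $\psi$ a *model* if $\psi-\frac12\|\cdot-c\|^2$ is convex and lower semicontinuous, takes values in $[0,\infty]$, and vanishes at $\hat x$. Let $v(\psi)$ be its minimum on $\Omega$ and $z(\psi)$ its minimizer. By strong convexity,
$$\psi(z)\ge v(\psi)+\tfrac12\|z-z(\psi)\|^2\qquad(z\in\Omega).\tag{3}$$
The definition of a model and (3) at $z=\hat x$ give
$$\|z(\psi)-c\|^2\le2v(\psi),\qquad\|z(\psi)-\hat x\|^2\le\|c-\hat x\|^2-2v(\psi).\tag{4}$$

Suppose that $L=1$. Take a model $\psi_0$, a nonempty set $I'\subseteq I$, and *levels* $U_i\ge f_i(\hat x)$ for $i\in I'$. Put
$$\phi=\sup_{i\in I'}(f_i-U_i)_+,\qquad a_t=\frac t2,\qquad A_t=\frac{t(t+1)}4,\qquad w_0=z_0=z(\psi_0).$$
A *run* consists of the following steps, for $t=1,2,\dots$:
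$$\begin{aligned}
y_t&=(A_{t-1}w_{t-1}+a_tz_{t-1})/A_t,\\
l_t(z)&=\sup_{i\in I'}\big(f_i(y_t)+\langle\nabla f_i(y_t),z-y_t\rangle-U_i\big)_+,\\
\psi_t&=\psi_{t-1}+a_tl_t,\qquad z_t=z(\psi_t),\qquad w_t=(A_{t-1}w_{t-1}+a_tz_t)/A_t.
\end{aligned}$$
Each step makes two calls, at $y_t$ and at $w_t$.

**Lemma 3.1.** *Each $\psi_t$ is a model, and $A_t\phi(w_t)\le v(\psi_t)-v(\psi_0)$ for $t\ge1$.*

*Proof.* We have $0\le l_t\le\phi\le l_t+\frac12\|\cdot-y_t\|^2$ and $\phi(\hat x)=0$. Thus $\psi_t$ is a model. By the convexity of $l_t$, the inequality $a_t^2\le A_t$, and (3) for $\psi_{t-1}$,
$$\begin{aligned}
A_t\phi(w_t)&\le A_{t-1}\phi(w_{t-1})+a_tl_t(z_t)+\tfrac12\|z_t-z_{t-1}\|^2\\
&\le A_{t-1}\phi(w_{t-1})+v(\psi_t)-v(\psi_{t-1}).
\end{aligned}$$
For $t=1$ the term with $A_0=0$ is absent. Summation gives the claim. □

The next lemma either solves all scalar problems locally or moves closer to $\hat x$. The local problems need not have a common minimizer.

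**Lemma 3.2.** *Let $c\in\Omega$, $r>0$ and $0<\varepsilon\le Lr^2$. With at most $C(Lr^2/\varepsilon)^{3/2}$ first-order calls, where $C$ is an absolute constant, one can find one of the following:*

*(a) a point $\bar x\in\Omega$ such that $f_i(\bar x)\le f_i(x)+\varepsilon$ for all $i\in I$ and all $x\in\Omega$ with $\|x-\bar x\|\le r$;*

*(b) a point $c'\in\Omega$ with $\|c'-\hat x\|^2\le\|c-\hat x\|^2-r^2$.*

*Proof.* By scaling, let $L=r=1$. Put
$$D=\{x\in\Omega:\|x-c\|\le2\},\qquad m_i=\inf_Df_i\ge f_i(\hat x),\qquad s_i(x)=\sup_{z\in D}\langle\nabla f_i(x),x-z\rangle.$$

(i) *Runs and their cost.* Start from the model $\frac12\|\cdot-c\|^2$, and let each run start from the last model of the preceding run. If $v(\psi)\ge\frac12$ at any step, stop the whole procedure. By (4), the point $c'=z(\psi)$ then satisfies (b).

Otherwise, a run *with tolerance $\delta$* ends at the first $t\ge1$ with $\phi(w_t)\le\delta$ and returns $w_t$. By (4), this point is within distance $1$ of $c$.

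If a run reaches step $T$, then Lemma 3.1 shows that its first $T-1$ steps increased $v$ by at least $(T-1)^2\delta/4$ while keeping it below $\frac12$. Also, $v$ never decreases. Hence the lengths of any $J$ runs with tolerance $\delta$, including an interrupted one, satisfy $\sum(T_j-1)^2\le2/\delta$. By the Cauchy–Schwarz inequality, these runs make at most
$$2J+2\sqrt{2J/\delta}\tag{5}$$
calls.

(ii) *A test.* Let $x\in\Omega$, $\|x-c\|\le1$, $0<e\le1$ and $\delta=e^2/36$. Then
$$s_i(x)\le e\ \Longrightarrow\ m_i\le f_i(x)\le m_i+e,\qquad s_i(x)>e\ \Longrightarrow\ m_i<f_i(x)-2\delta.\tag{6}$$
The first implication follows from convexity. For the second, choose $z\in D$ with $\langle\nabla f_i(x),x-z\rangle>e$. Since $\|z-x\|\le3$,
$$f_i\big(x+\tfrac e9(z-x)\big)<f_i(x)-\tfrac{e^2}9+\tfrac{e^2}{18}=f_i(x)-2\delta.$$

(iii) *Halving the error.* Suppose that numbers $U_i\in[m_i,m_i+2e]$ are known for all $i$. Put $I_0=I$. While $I_n\ne\emptyset$, perform a run with tolerance $\delta=e^2/36$ and levels $U_i-n\delta$, $i\in I_n$. Let $x^n$ be its result. For those $i\in I_n$ with $s_i(x^n)\le e$, put $U_i'=f_i(x^n)$. The remaining indices of $I_n$ form $I_{n+1}$.

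By (6), every $i\in I_{n+1}$ satisfies
$$m_i<f_i(x^n)-2\delta\le U_i-(n+1)\delta.$$
Thus the levels of the next run are again at least $f_i(\hat x)$. Moreover, $I_n\ne\emptyset$ implies $n\delta\le2e$. After at most $73/e$ runs we therefore know numbers $U_i'\in[m_i,m_i+e]$ for all $i$. By (5), this costs at most $300e^{-3/2}$ calls.

(iv) *Conclusion.* One call at $c$ gives $U_i=f_i(c)-s_i(c)+2\in[m_i,m_i+2]$. Apply (iii) with $e=1,\frac12,\frac14,\dots$, ending with the first $e\le\varepsilon/2$. Then perform a last run with the resulting levels, all indices, and tolerance $\varepsilon/2$.

Unless (b) has occurred, we obtain $\bar x$ with $\|\bar x-c\|\le1$ and $f_i(\bar x)\le m_i+\varepsilon$ for all $i$. This implies (a). The bounds in (iii) form a geometric series, and the total cost is $O(\varepsilon^{-3/2})$. □

**Theorem 3.3.** *Let $\varepsilon>0$ and $\varepsilon/R^2\le\beta\le L$. There is a deterministic method which finds an $\varepsilon$-solution of $(\mathrm{GMVI})_\beta$ for every $(L,R)$-admissible problem with at most*
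$$C\,\frac{LR^2}{\varepsilon}\sqrt{\frac L\beta}$$
*first-order calls, where $C$ is an absolute constant.*

*Proof.* Put $r^2=\varepsilon/\beta$, so that $\varepsilon\le Lr^2$ and $r\le R$. Apply Lemma 3.2 with $c=x_0$, and repeat it with $c'$ in place of $c$ whenever (b) occurs. This can happen at most $R^2/r^2$ times. So we reach (a) after $O\big((\beta R^2/\varepsilon)(L/\beta)^{3/2}\big)$ calls, which is the stated order.

Let $x\in\Omega$ and $\theta=\|x-\bar x\|/r$. If $\theta\le1$, then $f_i(\bar x)-f_i(x)\le\varepsilon$. If $\theta>1$, then (a) at the point $\bar x+(x-\bar x)/\theta$ and convexity give
$$f_i(\bar x)-f_i(x)\le\theta\varepsilon\le\theta^2\varepsilon=\beta\|x-\bar x\|^2.$$
Since $\langle\nabla f_i(x),\bar x-x\rangle\le f_i(\bar x)-f_i(x)$, inequality (1) follows. □

## 4. A Lower Bound for (GMVI)

In this section we show that Theorem 3.3 is optimal. We first observe that one map with values in the plane can carry any finite number of objectives. Give $Y=\mathbb R^2$ the maximum norm and let $K=\mathbb R^2_+$, so that $I=\{(\lambda,1-\lambda):0\le\lambda\le1\}$.

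**Lemma 4.1.** *Let $h_1,\dots,h_m:X\to\mathbb R$ be convex functions with $L$-Lipschitz gradients and a common minimizer $\hat x$, and let $|h_j-h_1|\le H$ for all $j$. Then there is a $K$-convex, $L$-smooth map $F:X\rightrightarrows\mathbb R^2$ with closed graph and with scalarized solution $\hat x$ on $X$.*

*Up to additive constants, each $h_j$ is a scalarization of $F$, and each scalarization is a convex combination of the $h_j$. For fixed $m$ and $H$, the set $F(x)$ depends only on $h_1(x),\dots,h_m(x)$.*

*Proof.* Fix smooth functions $\chi_j:[0,1]\to[0,1]$ with $\sum\chi_j=1$ and $\chi_j(j/m)=1$. Put $H'=H\max_\lambda\sum_j|\chi_j''(\lambda)|$ and
$$h(x,\lambda)=\sum_j\chi_j(\lambda)h_j(x)-H'\lambda^2,$$
$$F(x)=\{y\in\mathbb R^2:\lambda y_1+(1-\lambda)y_2\ge h(x,\lambda)\text{ for all }\lambda\in[0,1]\}.$$
The graph of $F$ is closed and convex, and $F(x)+K=F(x)$. Since
$$\partial_\lambda^2h=\sum_j\chi_j''(h_j-h_1)-2H'\le0,$$
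the function $h(x,\cdot)$ is concave. Its tangent line at any $\lambda$ therefore defines a point of $F(x)$ at which the corresponding inequality is an equality. Hence $f_{(\lambda,1-\lambda)}=h(\cdot,\lambda)$, with the infimum attained, and all assertions follow. □

We now construct the objectives. A method will have to uncover a hidden word $\sigma$, one letter per call. For each block of letters there is a function which becomes steep once the earlier blocks have been dealt with. By convexity, this function has a small slope in undiscovered directions from the start. We conceal the slope by including a copy for every possible word. Each copy is cut off at a constant floor, so that all copies have a common minimizer.

Fix integers $\tau\ge16$ and $k\ge2$, and put
$$b=\tau^3,\quad N=kb,\quad M=10^7N^4,\quad\rho=\sqrt{2N},\quad\Lambda=\frac{400}{\sqrt b},\quad\mu=\frac{\tau}{400^2},\quad\delta=\frac1{100N}.$$
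Apply Lemma 2.6 to the set of nonempty words of length at most $N$ over $\{1,\dots,M\}$. Let $X=\mathbb R^n$ and write $x[\pi]=\langle e_\pi,x\rangle$.

For a word $\omega$ of length $N$, let $\omega|t$ be its prefix of length $t$. Fix a word $\sigma$ of length $N$, and let $p(\omega)$ be the length of the longest common prefix of $\omega$ and $\sigma$. Put
$$\hat x=\sum_{t=1}^Ne_{\sigma|t},\qquad Z=\{x\in\mathbb R^n_+:\|x\|\le\rho\}.$$
By (2), $\hat x\in Z$.

Define $u_0=b$ and $u_{i+1}=u_i+\lceil u_i/\tau^2\rceil$. Then
$$u_i+\tau\le u_{i+1}\le\Big(1+\frac2{\tau^2}\Big)u_i\le1.01u_i,\qquad\frac\tau{u_{i+1}}\le\frac b{u_i}-\frac b{u_{i+1}}\le\frac{2\tau}{u_{i+1}}.\tag{7}$$
Put $S_i=3$ if $u_i\le6b$, and $S_i=128$ otherwise. The *floors* are
$$\varphi_i=-(2b+\tau)/u_i.$$
They increase with $i$, and $-3\le\varphi_0<-2$.

Now fix $\ell\in\{b,2b,\dots,N\}$ and a word $\omega$ of length $N$. We suppress them in the following notation. For $0\le t\le\ell$, put $u(t)=\ell+b-t$. Divide these times into the *windows*
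$$W_i=\{t\in\{0,\dots,\ell\}:u_i\le u(t)<u_{i+1}\}.$$
A nonempty window $W_i$ ends at $t_i=\ell+b-u_i$, and later windows have smaller indices. For $t\in W_i$ with $t\ge1$, define
$$\theta_t=-\frac b{u(t)}-\frac b{u_i},\qquad\xi_t=\frac1{u_i}\Big(8\tau\,e_{\sigma|t}+S_i\sum_{s=t_i+1}^{\ell}e_{\omega|s}\Big),\qquad a_t(x)=\theta_t-\langle\xi_t,x\rangle.$$
The coefficients of the vectors $e_\pi$ in $\xi_t$ are at most $8\tau/u_i$, and their sum is at most $129$. By (7) and (2),
$$-\frac{2b}{u_i}\le\theta_t\le-\frac{2b-2\tau}{u_i},\qquad\|\xi_t\|\le\frac{200}{\sqrt{u_i}}\le\frac\Lambda2.\tag{8}$$

Let $\Gamma(x)=\Lambda(\|x\|-2\rho)-3$. For $1\le t\le N$, let $W_j$ be the window containing $\min\{p(\omega),t,\ell\}$, and define
$$g^t_{\ell,\omega}=\max\{\varphi_j,\ \Gamma,\ a_s\ (1\le s\le\min\{t,t_j\})\}.$$
Let $\mathcal G^t$ be the indexed family of all functions $g^t_{\ell,\omega}$, together with $g_0=\Lambda\operatorname{dist}(\cdot,Z)$. Its members are convex and $\Lambda$-Lipschitz, and each differs from $\Lambda\|\cdot\|$ by a bounded function. Let $\mathcal F^t$ be the family of their Moreau envelopes with parameter $\mu$.

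The actual problem is given by $\mathcal F^N$. The truncated family $\mathcal F^t$ depends on $\sigma$ only through $\sigma|t$.

**Lemma 4.2.** *Let $p\in W_j$, $p\le p(\omega)$ and $1\le t\le t_j$. Suppose that $x\in\mathbb R^n_+$ satisfies $x[\sigma|s]\ge1$ for $t\le s\le\max\{t,p\}$. Then $a_t(x)\le\varphi_j$. In particular, $\hat x$ minimizes every member of each of the families $\mathcal F^1,\dots,\mathcal F^N$.*

*Proof.* Let $t\in W_i$ and put $E=2b+6\tau\le3b$. Since $p-t_i=u_i-u(p)$, inequality (8) gives
$$a_t(x)\le-\frac E{u_i}-\frac{3(u_i-u(p))_+}{u_i}\le-\frac E{u(p)}.$$
The second inequality is clear if $u(p)\ge u_i$. Otherwise it follows from $E/u(p)\le3$. By (7),
$$-\varphi_j\le\frac{(2b+\tau)(1+2/\tau^2)}{u(p)}\le\frac E{u(p)}.$$
This proves the first assertion.

Since $\Gamma(\hat x)\le-3$, each $g^t_{\ell,\omega}$ equals its floor at $\hat x$. Also $g_0(\hat x)=0$. Lemma 2.5 completes the proof. □

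**Definition 4.3.** A point $x$ is *$t$-blind* if either $\|x\|\ge5\rho$, or $|x[\pi]|\le\delta$ for every word $\pi$ having $\sigma|t$ as a prefix, including $\sigma|t$ itself.

**Lemma 4.4.** *If $x$ is $t$-blind, then corresponding members of $\mathcal F^t$ and $\mathcal F^N$ agree near $x$.*

*Proof.* The function $g_0$ does not depend on $t$. Fix $\ell$ and $\omega$, and let $z$ be the proximal point of $x$ for $g^t=g^t_{\ell,\omega}$. It suffices to show that $g^t=g^N$ near $z$.

(i) *Distant points.* Suppose that $\|x\|\ge5\rho$. Since $\|z-x\|\le\mu\Lambda\le1$ and $\rho\ge2\sqrt b$, we have $\|z\|>4\rho+6/\Lambda$. Thus $\Gamma(z)>\Lambda\|z\|/2$. By (8), both functions equal $\Gamma$ near $z$. From now on we assume the second alternative of Definition 4.3.

(ii) *Reduction.* If $t\ge\ell$, the two functions are identical. So let $t<\ell$ and $t\in W_i$. If $p(\omega)$ lies in a window earlier than $W_i$, they are again identical. In the remaining case,
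$$g^t=\max\{\varphi_i,\Gamma,a_1,\dots,a_t\}.$$
The function $g^N$ has the additional terms $a_s$ with $t<s\le t_i$. If $p(\omega)>t_i$, it may also have terms from later windows and a lower floor.

The relation $x-z\in\mu\,\partial g^t(z)$ gives
$$z=\kappa(x+\mu\xi),\qquad0<\kappa\le1,\qquad\xi\in\operatorname{conv}\{0,\xi_1,\dots,\xi_t\}.$$
Here we used that, if $\Gamma$ is active at $z$, then $z\ne0$ and $\nabla\Gamma(z)$ is a positive multiple of $z$.

Put $\lambda=8\tau/u_i$. Each $\xi_s$ with $s\le t$ involves at most $N$ distinct words, with coefficients at most $\lambda$. Hence
$$\xi\in\mathbb R^n_+,\qquad\|\xi\|\le200/\sqrt{u_i},\qquad\xi[\sigma|t]\le\lambda(1+N/M)\le2\lambda.$$
It follows that
$$z[\sigma|t]\le\delta+2\mu\lambda,\qquad z[\pi]\ge-\delta\quad\text{whenever $\sigma|t$ is a prefix of $\pi$}.\tag{9}$$
Since $u_i\le2N$, our parameters satisfy
$$2\lambda\delta+2\mu\lambda^2<\frac b{2u_i^2},\qquad129\delta<\frac\tau{4u_i}.\tag{10}$$

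(iii) *The current window.* For $t<s\le t_i$ we have $\theta_t-\theta_s\ge b/u(t)^2\ge b/(2u_i^2)$. By (9) and (10),
$$a_s(z)-a_t(z)=\theta_s-\theta_t+\lambda\big(z[\sigma|t]-z[\sigma|s]\big)<0.$$
This settles the case $p(\omega)\le t_i$.

(iv) *Later windows and floors.* Let $p(\omega)>t_i$. Then every word occurring in some $\xi_s$ with $s\ge t$ has the prefix $\sigma|t$. By (8) and (10),
$$a_t(z)\ge-\frac{2b}{u_i}-129\delta-\frac{200^2\mu}{u_i}>\varphi_i+\frac\tau{2u_i}.$$
Hence neither floor is active near $z$. If $s$ lies in a later window, then (7) gives $\theta_s\le-b/u_i-b/u_{i-1}\le\varphi_i$. So, by (9) and (10),
$$a_s(z)\le\varphi_i+129\delta<a_t(z).$$

Thus every term in which $g^t$ and $g^N$ differ lies strictly below their common term $a_t$ near $z$. □

The next lemma shows that a point which is blind to the last block violates the Minty inequality.

**Lemma 4.5.** *Let $x$ be $(N-b+1)$-blind and let $0<s\le1/25600$. Then there are $f\in\mathcal F^N$ and $y\in X$ with*
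$$\|x-y\|\le4s\sqrt b,\qquad\langle\nabla f(y),x-y\rangle\ge s/16.$$

*Proof.* We first find $g\in\mathcal G^N$ and $d\in X$ such that
$$\|d\|\le4\sqrt b,\qquad g(x)-g(x+d)\ge1/6.\tag{11}$$
Let $x'$ be the projection of $x$ onto $Z$. If $\Lambda\|x-x'\|\ge1/6$, take $g=g_0$ and move a distance $1/(6\Lambda)$ towards $x'$. So assume that $\Lambda\|x-x'\|<1/6$. In particular, $\|x\|<5\rho$.

(i) *Choice of a block.* For $\ell\in\{b,2b,\dots,N\}$, put
$$m_\ell=\frac1b\sum_{t=\ell-b+1}^{\ell}x'[\sigma|t].$$
Blindness and (2) give $m_N\le\delta+\sqrt{2/b}\,\|x-x'\|<1/32$. Choose the smallest $\ell$ with $m_\ell<1/32$, and put
$$g=g^N_{\ell,\sigma}=\max\{\varphi_0,\Gamma,a_1,\dots,a_\ell\},\qquad d=\sum_{\max\{0,\ell-6b\}<t\le\ell}e_{\sigma|t}.$$
By (2), $\|d\|\le\min\{4\sqrt b,\rho\}$.

(ii) *We have $g(x')\ge-3/2$.* Let $i$ be the largest index with $u_{i+1}\le2b$. By (7), $u_i>1.96b$, and $W_i$ consists of at least $\tau$ times, all in $(\ell-b,\ell]$. For these times $\theta_t>-5/4$. Since $x'\in\mathbb R^n_+$ and $S_i=3$, the average of $\langle\xi_t,x'\rangle$ over $W_i$ is at most $8m_\ell<1/4$. Hence $a_t(x')\ge-3/2$ for some $t$.

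(iii) *We have $g(x'+d)\le-2$.* First, $\varphi_0<-2$ and $\Gamma(x'+d)\le-3$. Consider a term $a_t$ with $t\in W_i$, where $i$ is now arbitrary.

If $u_i\le6b$, then $t>\ell-6b$. Lemma 4.2 with $p=\ell$ gives $a_t(x'+d)\le\varphi_0$.

If $u_i>6b$, then $(t_i,\ell]$ contains at least $u_i/b-3\ge u_i/(2b)$ complete blocks preceding the chosen one. Each of them has mean at least $1/32$. Therefore
$$a_t(x'+d)\le-\frac{128}{u_i}\cdot\frac{u_i}{2b}\cdot\frac b{32}=-2.$$

Since $g$ is $\Lambda$-Lipschitz, (ii) and (iii) give $g(x)-g(x+d)\ge\frac12-\frac13$. This proves (11).

(iv) *Passage to the envelope.* Let $f$ be the envelope of $g$. Since $\mu\Lambda^2/2=1/(2\tau^2)\le1/512$, we have $f(x)-f(x+d)\ge1/8$. Put $y=x+sd$. Then $\Lambda\|y-x\|\le1600s\le1/16$, so $f(y)-f(x+d)\ge1/16$. By convexity $\langle\nabla f(y),-d\rangle\ge1/16$, and the assertion follows. □

**Theorem 4.6.** *There are absolute constants $c,Q_0>0$ with the following property. Let $Q=LR^2/\varepsilon\ge Q_0$ and $\varepsilon/R^2\le\beta\le L$. Take $\Omega=X=\mathbb R^n$, $x_0=0$, $Y=\mathbb R^2$ and $K=\mathbb R^2_+$, for a suitable $n$ bounded by a polynomial in $Q$. For every randomized method that makes at most*
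$$c\,\frac{LR^2}{\varepsilon}\sqrt{\frac L\beta}$$
*calls to the local oracle, there is an $(L,R)$-admissible problem on which it returns an $\varepsilon$-solution of $(\mathrm{GMVI})_\beta$ with probability at most $1/10$.*

*Proof.* (i) *Parameters.* Put $c_0=10^{-18}$, $Q_0=512/c_0$, and
$$\tau=\Big\lfloor\min\big\{16\sqrt{L/\beta},\ \sqrt{c_0Q/2}\big\}\Big\rfloor,\qquad k=\lfloor c_0Q/\tau^2\rfloor.$$
Then $\tau\ge16$, $k\ge2$, and
$$c_0Q\tau/3\le N-b<N\le c_0Q\tau.$$
Since $L/\beta\le Q$, the number $\tau$ is at least a constant multiple of $\sqrt{L/\beta}$. It therefore suffices to treat methods making exactly $N-b$ calls. The dimension is $O(N^{10})$.

(ii) *The problems.* Replace each $f\in\mathcal F^t$ by
$$\tilde f(x)=\frac{\mu LR^2}{\rho^2}\,f\Big(\frac{\rho x}R\Big).$$
These functions have $L$-Lipschitz gradients and the common minimizer $R\hat x/\rho$, whose norm is at most $R$. Their differences are bounded by one constant $H$ for all $t$ and $\sigma$, because there are only finitely many functions.

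Lemma 4.1 gives admissible maps $F^t$, where $F^t$ depends only on $\sigma|t$. We give the method the map $F^N$, with $\sigma$ uniformly distributed. Below, points are written in the coordinates used before rescaling.

(iii) *All points are blind with high probability.* Fix the random choices of the method. Consider the simulated execution in which call number $t$ is answered using $F^t$. Let $x_1,\dots,x_{N-b}$ be its query points and $x_{N-b+1}$ its output. The point $x_t$ depends only on the first $t-1$ letters of $\sigma$.

If $\|x_t\|<5\rho$, then by (2) fewer than $50\rho^2/\delta^2=10^6N^3$ words $\pi$ satisfy $|x_t[\pi]|>\delta$. Given the first $t-1$ letters, each such word has the prefix $\sigma|t$ for at most one of the $M$ values of the next letter. Hence $x_t$ fails to be $t$-blind with probability at most $10^6N^3/M=1/(10N)$.

So, with probability at least $9/10$, every $x_t$ is $t$-blind. On this event, Lemma 4.4 and induction show that the simulated execution is the actual one.

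(iv) *The output fails.* On the same event, apply Lemma 4.5 to the output, with $s=10^{-11}$. After rescaling, the left side of (1), for a suitable point and scalarization, is at least
$$\frac{\mu LR^2}{\rho^2}\cdot\frac s{16}-\beta\,\frac{16bs^2R^2}{\rho^2}
=\frac{LR^2\tau s}{N}\Big(\frac1{32\cdot400^2}-8s\,\frac{\tau^2\beta}L\Big).$$
Since $\tau^2\beta/L\le256$, the bracket exceeds $10^{-7}$. The whole expression therefore exceeds $c_0LR^2\tau/N\ge\varepsilon$.

Thus, for each fixed choice of its randomness, the method succeeds for at most one tenth of the words $\sigma$. Averaging gives a word for which its success probability is at most $1/10$. □

**Corollary 4.7.** *Let $\Omega=X$ and let $LR/\gamma$ be sufficiently large. For $(L,R)$-admissible problems, the optimal dimension-free number of first-order calls needed to find $\bar x$ with*
$$\sup_{y^*\in I}\|\nabla f_{y^*}(\bar x)\|\le\gamma$$
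*is of order $(LR/\gamma)^2$. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.*

*Proof.* Take $\beta=L$. If (1) holds, then the choice $x=\bar x-\nabla f_{y^*}(\bar x)/(4L)$ gives $\|\nabla f_{y^*}(\bar x)\|^2\le8L\varepsilon$. Conversely, if all these gradients have norm at most $\gamma$, then by monotonicity the left side of (1) is at most
$$\gamma\|\bar x-x\|-L\|\bar x-x\|^2\le\gamma^2/(4L).$$
Now apply Theorems 3.3 and 4.6. □

**Corollary 4.8.** *Consider finite families of firmly nonexpansive maps $T_j$ on a Euclidean space, with a common fixed point within distance $R$ of $x_0$. Let one call evaluate all the maps at one point. For large $R/\gamma$, the optimal number of calls needed to find $\bar x$ with $\max_j\|\bar x-T_j\bar x\|\le\gamma$, uniformly in the dimension and the number of maps, is of order $(R/\gamma)^2$.*

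*Proof.* The classical greedy iteration applies a map with the largest residual. By firm nonexpansiveness, it decreases the squared distance to a common fixed point by more than $\gamma^2$ as long as that residual exceeds $\gamma$. This gives the upper bound.

For the lower bound, use the proximal maps $\mathrm{Id}-\nabla\tilde f/L$ of the proof of Theorem 4.6, with $\beta=L$ and $\varepsilon=L\gamma^2/4$. One first-order call determines all their values. If all residuals are at most $\gamma$, then by Lemma 4.1 all scalarized gradients have norm at most $L\gamma$. As in Corollary 4.7, $\bar x$ is then an $\varepsilon$-solution. □

**Remark 4.9.** (i) If the optimal values $f_{y^*}(\hat x)$ are supplied, they can serve as levels in a single run. By Lemma 3.1 and (4), $O((LR^2/\varepsilon)^{1/2})$ calls then suffice. The additional cost in Theorem 4.6 is therefore caused by not knowing them.

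(ii) For an admissible single-valued map into $\mathbb R^2$, ordered and normed as above, $O((LR^2/\varepsilon)^{1/2})$ calls also suffice: apply Nesterov's method to the sum of the two components. So set-valued problems are strictly harder than vector problems with the same image space.

(iii) The family $\mathcal F^N$ has exponentially many members, and the constant $H'$ in Lemma 4.1 is correspondingly large. Admissibility restricts the dependence of $f_{y^*}(x)$ on $x$, but places no bound on its variation in $y^*$.

## 5. Conclusions

For $K$-convex, $L$-smooth set-valued problems with a scalarized solution within distance $R$, we have determined the dimension-free oracle complexity of the generalized Minty inequality with the linear kernel. When $\varepsilon/R^2\le\beta\le L$ and $LR^2/\varepsilon$ is large, it is of order $(LR^2/\varepsilon)\sqrt{L/\beta}$. In this class the perturbation of [15] leaves the exact solutions unchanged, while it lowers the cost of an approximate solution from $(LR^2/\varepsilon)^{3/2}$ to $LR^2/\varepsilon$ as $\beta$ crosses the range. Neither randomization nor higher derivatives improve these orders. The sharp dependence on the number of objectives for single-valued maps, and the case of nonlinear kernels, are not settled here.
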